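\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\lb}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\hn}[1]{\Vert #1\Vert_H}
\newcommand{\dpro}{d_{\mathrm{Pro}}}
\DeclareMathOperator{\av}{av}
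\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{On Distribution-Free Resampling for Support Vector Machines\\ in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that the sampling error of a support vector machine with a convex Lipschitz loss can be estimated consistently by resampling for regularization parameters as small as $c/n$, where Efron's bootstrap fails. The consistency is uniform over all input spaces and all kernels bounded by one. In regression, the only condition on the distribution of the data is a bound on $\Ex|Y|$. The result covers the Hilbert space norm of the error and, for strictly convex losses, the joint law of the fitted and the population prediction at a random input.
\end{abstract}

\section{Introduction}

Statistical inference with a support vector machine (SVM) requires an estimate of how far the fitted function lies from its population counterpart. Christmann and Hable \cite{CH} proved that Efron's bootstrap \cite{Efron} provides one. Their theorem, like the asymptotic normality result of Hable \cite{Hable} on which it builds, keeps the dimension, the kernel, the distribution and the regularization parameter $\lb$ fixed while the sample size $n$ grows. For kernel ridge regression, Singh and Vijaykumar \cite{SV} obtain bootstrap confidence sets with decreasing $\lb$, in a range where the estimator is still approximately linear in the data.

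An SVM with a fixed cost parameter $C$, however, has $\lb=1/(2Cn)$, and it is often applied to data whose dimension is comparable to $n$ or larger. The sampling error then does not vanish, and linearization is not available. El Karoui and Purdom \cite{EKP} showed that the usual bootstrap schemes fail in linear regression when the dimension is proportional to $n$. Clart\'e et al.\ \cite{Clarte} showed the same for the bootstrap, subsampling and the jackknife in regularized linear and logistic regression. The corrections in \cite{EKP,SC,Bellec} use a model for the inputs, typically a Gaussian one, and \cite{EKP} suggest that a universal method may be difficult to obtain. The no-free-lunch theorem, which \cite{CH} recall in motivating the bootstrap, also gives little reason to expect one.

The goal of this paper is to prove that such a method exists for regularized kernel methods. For every Lipschitz regression loss, one resampling procedure is consistent uniformly over all bounded kernels, all $\lb\ge c/n$ and all distributions with a given bound on $\Ex|Y|$. Nothing is assumed about the inputs, the spectrum of the kernel or the dependence of $Y$ on $X$. In classification we need a bound on the first absolute moment of the predictions, which follows, for example, from a lower bound on the label noise. From the same $n$ observations the procedure also estimates the sampling error at every larger sample size.

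The closest positive result known to us is due to Kong and Valiant \cite{KV}. They estimate the optimal risk of a linear predictor from too few observations to learn it, for the squared loss under conditions on the inputs, and for classification in a Gaussian logistic model. They name general losses and model classes as an open direction. Like them, and like Good and Toulmin \cite{GT} long before, we use the fact that polynomial quantities can be estimated without bias from a subsample. The difficulty is to reduce an SVM to such quantities when neither tails nor eigenvalues are controlled. Our result is qualitative: the constants are very large, and the procedure is not meant for numerical use in its present form.

Section 2 fixes the notation and gives an example in which Efron's bootstrap fails. Section 3 states the result and its limits. Section 4 contains the proofs.

\section{Support Vector Machines}

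Let $\cX$ be a measurable space, let $\cY\subset\R$ be closed, and let $(X,Y)$ have distribution $\P$ on $\cX\times\cY$. Let $k$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=k(\cdot,x)$. For a convex loss $L$ and $\lb>0$, the SVM $f_{L,\P,\lb}$ is the unique minimizer over $H$ of
\[
F_\P(f)=\int L(y,f(x))\,d\P(x,y)+\lb\hn{f}^2,
\]
see \cite{StCh}. For a sample $D$ with empirical distribution $\P_D$ we write $F_D$ for $F_{\P_D}$ and $f_{L,D,\lb}$ for its minimizer.

Let $D^1,D^2$ be independent i.i.d.\ samples of size $m$ from $\P$, independent of $(X,Y)$, and put
\[
f_0=f_{L,\P,\lb},\qquad f_1=f_{L,D^1,\lb},\qquad f_2=f_{L,D^2,\lb}.
\]
We describe the sampling error by the distances
\[
\Delta_j=\sqrt\lb\,\hn{f_1-f_j},\qquad j\in\{0,2\},
\]
and by the laws
\[
\mu=\mathscr L\bigl(Y,f_0(X),f_1(X),f_2(X)\mid D^1,D^2\bigr),\qquad \bar\mu=\Ex\mu
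\]
on $\R^4$. The distance $\Delta_0$ determines a confidence ball for $f_0$. The law $\mu$ contains the distribution of the error $f_1-f_0$ across inputs and the disagreement between two independent trainings. For a $1$-Lipschitz loss and a kernel bounded by one, Lemma \ref{lem:near} gives $\Ex\Delta_0^2\le1/(\lb m)$. So $\Delta_0$ is correctly scaled when $\lb$ is of order $1/m$.

Efron's bootstrap estimates these objects by substituting the empirical distribution for $\P$. To see what goes wrong, take $m=n$, $\lb=1/(2n)$, $X$ uniform on $\{1,\dots,n\}$, $Y=1$, $k(x,x')=1\{x=x'\}$, and the hinge or the absolute loss. Then $f_0=1$, and an SVM fitted to $n$ observations is the indicator of the observed inputs. The fraction of unobserved inputs converges in probability to $e^{-1}$ for the original sample, and to $\exp(e^{-1}-1)$ for a bootstrap sample. Hence the bootstrap SVM $f_1^*$ satisfies
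\[
\lb\hn{f_1^*-f_1}^2\to\tfrac12\bigl(\exp(e^{-1}-1)-e^{-1}\bigr)\approx0.082,
\qquad\text{whereas}\qquad
\Delta_0^2\to\tfrac12e^{-1}\approx0.184 .
\]
At every nominal level, the coverage of the bootstrap confidence ball tends to zero.

\section{Uniform Consistency of Resampling for SVMs}

\begin{assumption}\label{ass}
The loss $L:\cY\times\R\to[0,\infty)$ is continuous, and it is convex and $1$-Lipschitz in its second argument. A constant $M\ge1$ is fixed. We call $(\cX,k,\P,\lb,m)$ \emph{admissible at sample size $n$} if
\begin{equation}\label{eq:range}
\sup_x k(x,x)\le1,\qquad \lb\ge\frac1{Mn},\qquad m\ge n,
\end{equation}
and
\begin{equation}\label{eq:moment}
\Ex\bigl(|Y|+L(Y,0)+|f_0(X)|+|f_1(X)|\bigr)\le M.
\end{equation}
\end{assumption}

No smoothness is required, so the hinge, pinball and $\epsilon$-insensitive losses are included. For losses that are not strictly convex, one part of the theorem uses the additional condition
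\begin{equation}\label{eq:spec}
\Ex f(X)^2\le M\lb\hn f^2\qquad\text{for all }f\in H.
\end{equation}
It holds, for instance, for the kernel $x^\top x'/d$ on $\{|x|^2\le d\}\subset\R^d$ if $\Ex XX^\top$ has bounded norm and $\lb$ is of order $1/d$. The bounds on $f_0$ and $f_1$ in \eqref{eq:moment} are automatic in the following cases.

\begin{proposition}\label{prop:suff}
Suppose that \eqref{eq:range} holds and that $\Ex(|Y|+L(Y,0))\le M$. Each of the following conditions implies \eqref{eq:moment} with a larger constant that depends only on $L$ and $M$.
\begin{enumerate}
\item[(i)] $L$ is a \emph{regression loss}, that is, $L(y,t)=\psi(y-t)$ with $\psi(0)=0$ and $\psi(s)\to\infty$ as $|s|\to\infty$.
\item[(ii)] $L$ is the hinge or logistic classification loss, and $1/M\le\P(Y=1\mid X)\le1-1/M$.
\item[(iii)] Condition \eqref{eq:spec} holds.
\item[(iv)] $L$ is the hinge or logistic classification loss, both classes have probability at least $1/M$, $k(x,x')=\exp(-|x-x'|^2/d)$ on $\{|x|^2\le Md\}\subset\R^d$, $\Ex XX^\top\preceq MI$, and $d\ge n/M$.
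\end{enumerate}
\end{proposition}

An \emph{estimator} is a randomized function of $n$ i.i.d.\ observations from $\P$ that may use $L,M,k,\lb$ and $m$. These observations may be coupled with $(D^1,D^2)$ in any way. In the main application, $m=n$ and they form the sample $D^1$ itself. We write $\dpro$ for the Prohorov metric induced by the maximum norm.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} be satisfied. There are numbers $\ve_n\to0$, depending only on $L$ and $M$, and estimators $\hat\Delta_0,\hat\Delta_2,\hat\mu$ such that the following holds with probability at least $1-\ve_n$, for every $(\cX,k,\P,\lb,m)$ that is admissible at sample size $n$.
\begin{enumerate}
\item[(a)] $|\hat\Delta_j-\Delta_j|\le\ve_n$ for $j\in\{0,2\}$.
\item[(b)] If every $L(y,\cdot)$ is strictly convex, or if \eqref{eq:spec} holds, then $\dpro(\hat\mu,\mu)\le\ve_n$ and $\dpro(\hat\mu,\bar\mu)\le\ve_n$.
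\end{enumerate}
\end{theorem}

A regression loss satisfies $L(y,0)\le|y|$. Proposition \ref{prop:suff}(i) therefore gives the distribution-free statement announced above.

\begin{corollary}
For a convex $1$-Lipschitz regression loss, conclusion (a) holds uniformly over all $\cX,k,\lb,m$ satisfying \eqref{eq:range} and \emph{all} $\P$ with $\Ex|Y|\le M$. If the loss is strictly convex, as is the logistic loss $2\ln\cosh((y-t)/2)$, the same is true of conclusion (b). In particular, if $\cY$ is bounded, no distribution is excluded.
\end{corollary}

We note three consequences, each valid with probability at least $1-\ve_n$. First, the ball $\{f:\sqrt\lb\,\hn{f-f_1}\le\hat\Delta_0+\ve_n\}$ contains $f_0$, and its scaled radius exceeds the actual error by at most $2\ve_n$.

Second, in case (b), let $\hat q$ be the $(1-\alpha+\ve_n)$-quantile of $|t_1-t_0|$ when $(y,t_0,t_1,t_2)$ has law $\hat\mu$. The band $f_1\pm(\hat q+2\ve_n)$ contains $f_0$ on a set of inputs of probability at least $1-\alpha$. A band around $f_1$ of constant half-width less than $\hat q-2\ve_n$ does so on a set of probability at most $1-\alpha+2\ve_n$.

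Third, (b) can be read as a bootstrap theorem. Fix $\cX,k,\lb,m$ and choose finitely many admissible distributions whose laws $\bar\mu$ form an $\ve_n$-net of all such laws. This is possible by \eqref{eq:moment}. Let $\hat\P$ be the one whose law is nearest to $\hat\mu$. Then retraining on samples from $\hat\P$ reproduces $\bar\mu$ up to $3\ve_n$.

For fixed $\lb$ the error vanishes on our scale, and the theorem of \cite{CH} describes it on the finer scale $n^{-1/2}$. The two results are thus complementary. The next proposition shows that the exponent of $n$ in \eqref{eq:range} is optimal, that no polynomial rate is possible, and that (b) needs a hypothesis.

\begin{proposition}\label{prop:lower}
Let $\cY=\{-1,1\}$, let $L$ be the absolute or the hinge loss, and let $M=4$.
\begin{enumerate}
\item[(i)] If $\lb$ may be of order $n^{-1-a}$ for some $a>0$, then no estimator of $\bar\mu$ is uniformly consistent, even under \eqref{eq:moment} and \eqref{eq:spec}.
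\item[(ii)] Every sequence for which Theorem \ref{thm:main}(b) holds satisfies $\ve_n\ge1/\lceil\ln n\rceil$ for large $n$.
\item[(iii)] Without \eqref{eq:spec}, no estimator of $\bar\mu$ is uniformly consistent.
\end{enumerate}
\end{proposition}

\section{Proofs}

\subsection{Tools for the proof of Theorem \ref{thm:main}}

For $u\in\R^N$ put $\av(u)=N^{-1}\sum_iu_i$ and $\|u\|_q=\av(|u|^q)^{1/q}$. Products and functions of vectors are taken coordinatewise, and $\clip_R$ is the projection of $\R$ onto $[-R,R]$. When points $x_1,\dots,x_N$ are given, we put $\Phi_i=\Phi(x_i)$ and also regard $f\in H$ as the vector $(f(x_i))_i$. Throughout, $\hn{\Phi_i}\le1$. The letter $c$ denotes constants that do not depend on $N$, the points, the kernel or $\lb$.

A \emph{mask of rate $\delta$} is a vector $b$ of independent Bernoulli$(\delta)$ variables. Its centred version is $\xi=b/\delta-1$. Besides the symmetrization, contraction and Khintchine inequalities \cite{LT}, we use three known facts. By Hoeffding's lemma, every finite $\cV\subset\R^N$ satisfies
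\begin{equation}\label{eq:max}
\Ex\max_{v\in\cV}|\av(\xi v)|\le\delta^{-1}\max_{v\in\cV}\|v\|_2\,\sqrt{2\ln(2|\cV|)/N}.
\end{equation}
Independent symmetric random matrices $X_i$ satisfy, by \cite[Lemma 3.4]{Tropp},
\begin{equation}\label{eq:tropp}
\Ex\tr\exp\Bigl(\sum_iX_i\Bigr)\le\tr\exp\Bigl(\sum_i\ln\Ex e^{X_i}\Bigr).
\end{equation}
Finally, by the solution of Bernstein's weighted approximation problem \cite[Chapter VI]{Koosis}, for every bounded continuous $\chi:\R\to\R$ and all $a,\ve>0$ there is a polynomial $\pi$ with
\begin{equation}\label{eq:bern}
|\chi(t)-\pi(t)|\le\ve e^{a|t|},\qquad t\in\R.
\end{equation}

The first lemma is a form of Zhang's covering bound \cite{Zhang}.

\begin{lemma}\label{lem:cover}
For any $x_1,\dots,x_N$ and $w>0$ there is a set of at most $\exp(Nw^{-2}\ln(3+6w^2))$ functions which contains, for each $f$ with $\hn f\le\sqrt N$, some $g$ with $\max_i|f(x_i)-g(x_i)|\le w$.
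\end{lemma}

\begin{proof}
Start from $g=0$. As long as $|f(x_i)-g(x_i)|>w$ for some $i$, add $\pm w\Phi_i$ to $g$, with the sign of $f(x_i)-g(x_i)$. Each step lowers $\hn{f-g}^2$ by at least $w^2$. So there are at most $l=\lfloor N/w^2\rfloor$ steps and at most $\binom{2N+l}{l}$ possible outcomes.
\end{proof}

A subsample does not estimate averages uniformly over a ball of radius $\sqrt N$. It does, however, estimate the contribution of the large values.

\begin{lemma}\label{lem:tail}
Let $R\ge1$, let $\psi_1,\dots,\psi_N$ be $1$-Lipschitz functions that vanish on $[-R,R]$, and write $\psi(f)=(\psi_i(f(x_i)))_i$. A centred mask of rate $\delta$ satisfies
\[
\Ex\sup\bigl\{|\av(\xi\,\psi(f))|:\hn f\le\sqrt N,\ \|f\|_1\le1\bigr\}\le c\,\delta^{-1}R^{-2/5}
\]
with an absolute constant $c$.
\end{lemma}

\begin{proof}
For $j\ge0$ let $g_j$ approximate $f$ as in Lemma \ref{lem:cover} with $w=2^j$, and put $v^j=\psi(g_j)1\{|g_j|>2^{j+1}\}$. Then $|v^j-\psi(f)|\le3\cdot2^j$, and $v^j$ vanishes wherever $|f|\le\max(R,2^j)/2$. Since $\|f\|_1\le1$, it follows that
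\[
\|\psi(f)-v^0\|_1\le\frac6R,\qquad \|v^j-v^{j+1}\|_2^2\le\frac{162\cdot4^j}{\max(R,2^j)}.
\]
If $4^j\ge N$, then $v^j=0$. For smaller $j$, the vector $v^j-v^{j+1}$ takes at most $\exp(cN(j+1)4^{-j})$ values as $f$ varies. By \eqref{eq:max}, the expected supremum is at most
\[
\frac6{\delta R}+\frac c\delta\sum_{j\ge0}\Bigl(\frac{j+1}{\max(R,2^j)}\Bigr)^{1/2}.
\]
Now use $\max(R,2^j)\ge R^{4/5}2^{j/5}$.
\end{proof}

Part (i) of the next lemma is the stability argument of Bousquet and Elisseeff \cite{BE}. We call $f$ an \emph{$\ve$-minimizer} of $F$ if $F(f)\le\min F+\ve$.

\begin{lemma}\label{lem:near}
Suppose that \eqref{eq:range} holds and that $\Ex(|Y|+L(Y,0))\le M$. Let $D$ be an i.i.d.\ sample of size $l\ge n$ and put $f_D=f_{L,D,\lb}$.
\begin{enumerate}
\item[(i)] Each of the variables
\[
F_\P(f_D)-F_D(f_D),\qquad F_D(f_0)-F_D(f_D),\qquad \lb\hn{f_D-f_0}^2,\qquad \int|f_D|\,d(\P_D-\P)
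\]
has expectation at most $1/(\lb l)$.
\item[(ii)] For every $\tau>0$ there is $\ve=\ve(\tau,L,M)\in(0,1)$ with the following property. Let $f,g$ be random elements of $H$ that, with probability at least $1-\ve$, are both $\ve$-minimizers of $F_D$, and let $\Ex\int|f|\,d\P_D\le2M$. Let $D'$ be any i.i.d.\ sample of size $n$. Then, with probability at least $1-\tau$, we have $\sqrt\lb\,\hn{f-g}\le\tau$ and, under either hypothesis of Theorem \ref{thm:main}(b),
\[
\int\min(1,|f-g|)\,d(\P+\P_{D'})\le\tau.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Strong convexity gives $F_D(f)-F_D(f_D)\ge\lb\hn{f-f_D}^2$. Adding this inequality for two samples that differ in one observation shows that their SVMs differ by at most $1/(\lb l)$ in $H$, and hence pointwise. Exchanging an observation with an independent copy now bounds the first and the last expectation. The second bound follows from the first, because $\Ex F_D(f_0)=F_\P(f_0)\le\Ex F_\P(f_D)$. The third follows from the second.

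(ii) Put $\Gamma(y,t,t')=\frac12L(y,t)+\frac12L(y,t')-L(y,\frac{t+t'}2)\ge0$. Comparing two $\ve$-minimizers with their midpoint gives
\[
\frac\lb4\hn{f-g}^2+\int\Gamma(y,f(x),g(x))\,d\P_D\le\ve.
\]
This proves the first claim. By symmetrization and contraction,
\[
\Ex\sup_{\lb\hn z^2\le4\ve}\Bigl|\int\min(1,|z|)\,d(\P_{D}-\P)\Bigr|\le8\sqrt{M\ve},
\]
and likewise for $D'$. So it suffices to bound the integral of $\min(1,|f-g|)$ under one of $\P$ and $\P_D$. Under \eqref{eq:spec}, the integral under $\P$ is at most $2\sqrt{M\ve}$.

Now let $L$ be strictly convex. The function $\Gamma$ increases as $t'$ moves away from $t$. By compactness it has a lower bound $\kappa(R,a)>0$ on $\{|y|+|t|\le R,\ |t-t'|\ge a\}$. The integral under $\P_D$ is thus at most
\[
a+R^{-1}\int(|y|+|f(x)|)\,d\P_D+\ve/\kappa(R,a).
\]
Choose $a$ small, $R$ large and then $\ve$ small, and apply Markov's inequality.
\end{proof}

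The main tool says that a computation of bounded depth on $N$ points can be evaluated from an arbitrarily small fixed fraction of them. A \emph{network of size $r$ and bound $B$} consists of positive semidefinite $N\times N$ matrices $G_1,\dots,G_r$ with
\begin{equation}\label{eq:net}
\tr\exp(G_a/B)\le BN,\qquad \|G_au\|_1\le B\|u\|_4\quad\text{for all }u\in\R^N,
\end{equation}
and of $B$-Lipschitz functions $\varphi_{t,i}:\R^{r(t-1)}\to[-B,B]$ for $1\le t\le r$ and $1\le i\le N$. Its \emph{states} $u^1,\dots,u^r\in\R^N$ are defined by
\[
u^t_i=\varphi_{t,i}\bigl(((G_au^s)_i)_{a\le r,\,s<t}\bigr).
\]
A \emph{query of rate $\delta$} draws independent masks $b^1,b^2,\dots$ of rates $\delta_j=2^{-j}\delta$ and reveals the indices in the union $S$ of their supports. For a network, this means that we see $(G_a)_{il}$ and $\varphi_{t,i}$ for $i,l\in S$.

\begin{theorem}\label{thm:net}
For all $r,B\ge1$ and $\delta,\ve\in(0,1)$ there are $\rho>0$ and a rule which computes, from a query of rate $\delta$, a vector $\hat u$ supported on $S$ such that
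\[
\Ex\max_{v\in\cV}\bigl|\av\bigl(v(u^r-\hat u)\bigr)\bigr|\le\ve
\]
for every network of size $r$ and bound $B$ and every $\cV\subset[-1,1]^N$ with $\ln(2|\cV|)\le\rho N$.
\end{theorem}

For random matrices it is common to replace the functions $\varphi_{t,i}$ by polynomials, see e.g.\ \cite{BLM}. That is not possible here, because $G_au$ may have heavy tails. We write $G_au$ as an observable estimate plus sampling noise, and use polynomials only for the noise.

\begin{proof}
The \emph{label} $\omega_i=(\varphi_{t,i})_{t\le r}$ lies in a space that is compact and metrizable under locally uniform convergence. A \emph{feature} is a rule that assigns a vector in $\R^N$ to every network of size $r$ and bound $B$, for every $N$, and to every outcome of finitely many of the masks. For features $u$ and matrix-valued rules $W$ put
\[
\|u\|_{(q)}^q=\sup\Ex\av(|u|^q),\qquad \|W\|_{(q)}^q=\sup\Ex N^{-1}\tr(WW^\top)^{q/2},
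\]
where the suprema run over all these networks. Both families of norms satisfy H\"older's inequality, $\|\diag(u)\|_{(q)}=\|u\|_{(q)}$, and $\|G_a\|_{(q)}<\infty$ by \eqref{eq:net}. Let $\xi^j$ be the centred version of $b^j$. If $W$ does not depend on $b^j$ and $q\ge2$, then Khintchine's inequality and the Jensen inequality $((WW^\top)_{ii})^{q/2}\le((WW^\top)^{q/2})_{ii}$ give
\begin{equation}\label{eq:khin}
\|W\xi^j\|_{(q)}\le c_{q,\delta_j}\|W\|_{(q)}.
\end{equation}

For $I\subset\N$ we define three classes of features, all of which depend only on masks with index in $I$.
\begin{itemize}
\item The class $\cL(I)$ of \emph{local} features is generated from the $b^j$, $j\in I$, by two operations. One is the coordinatewise application of a continuous function to the label and finitely many features. The other is $u\mapsto G_a(b^ju)$ with $j\in I$. By induction, the coordinates in $S$ of a local feature can be computed from the query.
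\item The classes $\cT(I)$ of \emph{tame} features are the smallest algebras that contain the bounded members of $\cL(I)$ and all \emph{noise terms} $W\xi^j$. Here $j\in I$, and $W$ is a finite, possibly empty, product of matrices $G_a$ and $\diag(p)$ with $p\in\cT(I\setminus\{j\})$. By \eqref{eq:khin}, all norms of a tame feature are finite.
\item The class $\cA(I)$ consists of the features that, for every $q$, can be approximated in $\|\cdot\|_{(q)}$ by members of $\cT(I)$. It is an algebra.
\end{itemize}
Call $u$ \emph{tight} if $\sup\Ex\av(1\{|u|>R\})\to0$ as $R\to\infty$. Call it \emph{$I$-good} if it is tight and $\chi(u)\in\cA(I)$ for all bounded continuous $\chi$. Tight members of $\cL(I)$ are $I$-good by definition. We use three further rules.
\begin{enumerate}
\item[(G1)] If $u\in\cA(I)$ and $\sup\Ex\av(e^{a|u|})<\infty$ for some $a>0$, then $u$ is $I$-good. This follows from \eqref{eq:bern} with $a/q$ in place of $a$.
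\item[(G2)] A continuous function of the label and of finitely many $I$-good features is $I$-good. Indeed, tightness allows us to clip the arguments, and then the Stone--Weierstrass theorem applies.
\item[(G3)] A $\|\cdot\|_{(1)}$-limit $u$ of $I$-good features $u_l$ is $I$-good. Indeed, $u$ is tight, and $\chi(u_l)\to\chi(u)$ in every norm because $\chi$ is bounded and uniformly continuous on compact sets.
\end{enumerate}

\emph{Every member of $\cT(I)$ is $I$-good.} We use induction on its construction. By (G2) it suffices to treat a noise term $W\xi^j$. Let $W_R$ arise from $W$ by applying $\clip_R$ to the eigenvalues of every factor. Each clipped factor converges to the original one in every norm as $R\to\infty$. So H\"older's inequality and \eqref{eq:khin} give
\begin{equation}\label{eq:WR}
\|W\xi^j-W_R\xi^j\|_{(2)}\to0.
\end{equation}
By \eqref{eq:bern} and \eqref{eq:net}, $\clip_R(G_a)$ can be approximated in each norm by polynomials in $G_a$. By the induction hypothesis, $\clip_R(p)\in\cA(I\setminus\{j\})$ for each factor $\diag(p)$. None of the approximants depends on $b^j$, so \eqref{eq:khin} shows that $W_R\xi^j\in\cA(I)$. If $W$ has $l$ factors, the operator norm of $W_R$ is at most $R^l$. Given $W_R$, the coordinates of $W_R\xi^j$ are therefore uniformly subgaussian. Now (G1), \eqref{eq:WR} and (G3) prove the claim.

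\emph{Every tame feature is a local feature plus noise.} More precisely, let $p\in\cT(I)$ with $I$ finite. We claim that there are a finite $I'\supset I$ and $\hat p\in\cT(I')\cap\cL(I')$ such that $p-\hat p$ is a linear combination of noise terms $W\xi^j$ of $\cT(I')$ with $j\notin I$. We use induction on the length of the expression for $p$, for all $I$ at once.

For bounded local $p$, including $p=\xi^j$, take $\hat p=p$. Given two features $p_1,p_2$, first treat $p_1$, obtaining $I'$, and then treat $p_2$ with $I'$ in place of $I$. This settles linear combinations. It also settles products, because
\[
p_1p_2-\hat p_1\hat p_2=\diag(p_2)(p_1-\hat p_1)+\diag(\hat p_1)(p_2-\hat p_2),
\]
and in each summand the diagonal factor does not involve the new masks. A noise term that begins with a diagonal factor is a product of two shorter expressions. A noise term that begins with $G_a$ equals $G_ap$ for a shorter tame $p$. For $l\notin I'$ we have
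\begin{equation}\label{eq:key}
G_ap=\delta_l^{-1}G_a(b^l\hat p)+\bigl[G_a(p-\hat p)-G_a\diag(\hat p)\xi^l\bigr].
\end{equation}
The bracket is a linear combination of noise terms of the required kind. The first summand is local, and it is tame because $G_ap$ and the bracket are. This proves the claim.

\emph{All states are $\N$-good.} Identity \eqref{eq:key} is now available for every tame $p$. Its first summand is local, and it is tight by the second inequality in \eqref{eq:net}. The bracket is tame. So $G_ap$ is $\N$-good by (G2). A bounded $\N$-good feature $u$ is a $\|\cdot\|_{(4)}$-limit of tame features. Hence $G_au$ is $\N$-good by \eqref{eq:net} and (G3). Induction on $t$ and (G2) prove the claim.

We can therefore choose a tame $p$ with $\|u^r-p\|_{(1)}\le\ve/3$. Put $\hat u=b^l\hat p/\delta_l$ with an unused index $l$. Then $p-\hat u$ is a linear combination of noise terms $W\xi^j$. By \eqref{eq:WR}, replacing each of them by $W_R\xi^j$ costs at most $\ve/3$ in $\|\cdot\|_{(1)}$ in total if $R$ is large. Finally, $\av(vW_R\xi^j)=\av(\xi^jW_R^\top v)$ and $\|W_R^\top v\|_2\le c$. By \eqref{eq:max}, applied conditionally on $W_R$, the expected maximum over $\cV$ is at most $c\sqrt\rho$. Choose $\rho$ small enough.
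\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We imagine a large sample from $\P$ that contains all training samples of interest, and treat the data as a small random part of it. The proof has four steps.
\begin{enumerate}
\item A pilot subsample defines a Hilbert norm in which the empirical risk is Lipschitz, whatever the spectrum of the kernel.
\item Gradient descent in this norm is a network, so Theorem \ref{thm:net} evaluates its output.
\item The SVM may be arbitrarily far from the origin in this norm. We use further subsamples to find a starting point from which boundedly many gradient steps suffice.
\item We apply these results to the imagined sample.
\end{enumerate}

In Steps 1--3 the points $x_1,\dots,x_N$ are fixed and only the masks are random. We are given constants $B,\beta\ge1$ and $\delta_0,\ve\in(0,1)$, a parameter $\lb\ge1/(BN)$, and an objective
\[
F(f)=\av(\ell(f))+\lb\hn f^2,\qquad \ell(f)=(\ell_i(f(x_i)))_i.
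\]
Each $\ell_i$ is convex and $B$-Lipschitz, $\ell_i(0)=0$, and $\ell_i'$ is $\beta$-Lipschitz. Revealing the index $i$ shows $x_i$ and $\ell_i$. An object is \emph{known} if it is a function of what has been revealed so far. Every query uses new masks, and we always condition on the earlier ones. For $A\ge B$ put
\[
\cC_A=\{f\in H:\lb\hn f^2\le A,\ \|f\|_1\le A\}.
\]
Its members satisfy $\hn f\le A\sqrt N$.

\medskip
\emph{Step 1.} Reveal the support of a mask $b$ of rate $\delta_0$, called the pilot. Put $\av_0(u)=\av(bu)/\delta_0$ and
\[
J=\Bigl(I+\sum_ib_i\,\Phi_i\otimes\Phi_i\Bigr)^{-1},\qquad
|f|_J^2=\frac{\langle f,J^{-1}f\rangle_H}N=\frac{\hn f^2}N+\av(bf^2).
\]
Preconditioning with a subsample is familiar from kernel solvers such as \cite{Falkon}. Let $G=(\langle\Phi_i,J\Phi_l\rangle_H)_{i,l}$. We claim that there is $c_0=c_0(\delta_0,\ve)$ such that, with probability at least $1-\ve$,
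\begin{align}
&\tr\exp(G/c_0)\le c_0N,\label{eq:P1}\\
&\bigl|\av(|f|)-\av_0(|f|)\bigr|\le c_0\hn f/\sqrt N\quad\text{for all }f\in H,\label{eq:P2}\\
&\av(|f|-2R)_+\le\av_0(|f|-R)_++c_0R^{-3/8}\quad\text{if }R\ge1,\ \hn f\le\sqrt N,\ \|f\|_1\le1,\label{eq:P3}\\
&\|f\|_{4/3}\le c_0|f|_J\quad\text{for all }f\in H.\label{eq:P4}
\end{align}

For \eqref{eq:P1} we work in the span of the $\Phi_i$. Put $\Sigma=\sum_i\Phi_i\otimes\Phi_i$ and $\Sigma_0=\sum_ib_i\Phi_i\otimes\Phi_i$. Let $t\ge2/\delta_0$, and let $\nu(t)$ be the number of eigenvalues above $t$ of $G$, or equivalently of $J^{1/2}\Sigma J^{1/2}$. On a subspace of dimension $\nu(t)$ the quadratic forms satisfy $\Sigma\ge t\Sigma_0+tI$, and hence
\[
\delta_0\Sigma-\Sigma_0\ge\tfrac{\delta_0}2\Sigma\ge\tfrac{\delta_0}4(\Sigma+tI).
\]
Put $v_i=(\Sigma+tI)^{-1/2}\Phi_i$. Then $\sum_i(\delta_0-b_i)v_i\otimes v_i$ has at least $\nu(t)$ eigenvalues in $[\delta_0/4,\infty)$, and $\sum_i(v_i\otimes v_i)^2\preceq I/t$. Hoeffding's lemma and \eqref{eq:tropp} give, with $\theta=\delta_0t$,
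\[
\Ex\nu(t)\le N\exp\Bigl(\frac{\theta^2}{8t}-\frac{\theta\delta_0}4\Bigr)=Ne^{-\delta_0^2t/8}.
\]
Integration over $t$ and Markov's inequality yield \eqref{eq:P1}.

Symmetrization and contraction give $\Ex\sup_{\hn f\le\sqrt N}|\av(\xi|f|)|\le c/\delta_0$, which yields \eqref{eq:P2}. For \eqref{eq:P3}, apply Lemma \ref{lem:tail} to $\psi_i(t)=(|t|-2^l)_+$ for $l\ge0$. The sum of the suprema, weighted by $2^{3l/8}$, has expectation at most $c/\delta_0$. Apply Markov's inequality to this sum, and use the index $l$ with $R\le2^l<2R$.

For \eqref{eq:P4}, let $|f|_J\le1$. Then $\hn f\le\sqrt N$, and both $\av_0(f^2)$ and $\av_0(|f|)$ are at most $1/\delta_0$. By \eqref{eq:P2}, inequality \eqref{eq:P3} applies after dividing $f$ by a constant. Now use $(|t|-R)_+\le t^2/R$ on the pilot, together with
\[
|t|^{4/3}\le c|t|+c\sum_{l\ge0}2^{l/3}(|t|-2^{l+1})_+ .
\]
The resulting series converges since $1/3<3/8$. Enlarging $c_0$ gives \eqref{eq:P4}.

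From now on we fix a pilot satisfying \eqref{eq:P1}--\eqref{eq:P4}. If the operator $\Omega$ is a function of $J$ with $0\preceq\Omega\preceq I$, put
\[
K_\Omega u=J\Omega\sum_iu_i\Phi_i\in H,\qquad G_\Omega=(\langle\Phi_i,J\Omega\Phi_l\rangle_H)_{i,l}.
\]
The vector of values of $K_\Omega u$ is $G_\Omega u$. By \eqref{eq:P4}, $|K_\Omega u|_J^2=\av(u\cdot\Omega K_\Omega u)\le c_0\|u\|_4|K_\Omega u|_J$. Hence
\begin{equation}\label{eq:K}
|K_\Omega u|_J\le c_0\|u\|_4,\qquad \|G_\Omega u\|_{4/3}\le c_0^2\|u\|_4.
\end{equation}
Since also $0\preceq G_\Omega\preceq G$, all matrices $G_\Omega$ satisfy \eqref{eq:net} with a common bound.

\medskip
\emph{Step 2.} For $h\in H$ and $T\in\N$ put $\eta=T^{-1/2}$ and $Q=(I+2\eta\lb NJ)^{-1}$. Define
\[
h^0=h,\qquad u^t_i=\ell_i'(h^t(x_i)),\qquad h^{t+1}=Q(h^t-\eta K_Iu^t),\qquad g(h,T)=\frac1T\sum_{t=0}^{T-1}h^t.
\]
This is the proximal gradient method, and we recall its standard analysis \cite{Duchi}. The function $h^{t+1}$ minimizes $\av(u^tf)+\lb\hn f^2+|f-h^t|_J^2/(2\eta)$ over $f$. Use the strong convexity of this expression, the convexity of the $\ell_i$, and the bound $\av(u^t(h^t-h^{t+1}))\le Bc_0|h^t-h^{t+1}|_J$. For every $f\in H$ this gives
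\[
\av(\ell(h^t))+\lb\hn{h^{t+1}}^2-F(f)\le\frac{|f-h^t|_J^2-|f-h^{t+1}|_J^2}{2\eta}+\frac{\eta B^2c_0^2}2.
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:descent}
F(g(h,T))\le F(f)+\frac{\lb\hn h^2}T+\frac{|f-h|_J^2+B^2c_0^2}{2\sqrt T}\qquad\text{for all }f\in H.
\end{equation}

Solving the recursion gives $h^t=Q^th-\sum_{s<t}K_{\eta Q^{t-s}}u^s$. Therefore
\[
g(h,T)=\tilde h+g^\circ,\qquad \tilde h=\frac1T\sum_{t<T}Q^th,\qquad g^\circ=-\sum_{s<T}K_{\Omega_s}u^s,
\]
with $\Omega_s=T^{-1}\sum_{s<t<T}\eta Q^{t-s}$. The operators $\Omega_s$ and $\eta Q^a$, $a\ge1$, satisfy $0\preceq\Omega\preceq I$ and $\lb NJ\Omega\preceq I$. For any two such operators and any $p\in H$,
\begin{gather}
\lb\langle K_\Omega u,K_{\Omega'}u'\rangle_H=\av\bigl(u\cdot G_{\lb NJ\Omega\Omega'}u'\bigr),\label{eq:ip1}\\
\lb\langle K_\Omega u,p\rangle_H=\av(u\cdot\lb NJ\Omega p),\qquad |\lb NJ\Omega p|_J^2\le\lb\hn p^2.\label{eq:ip2}
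\end{gather}
Since $h-Q^th=2\sum_{a=1}^t\lb NJ\eta Q^ah$, we deduce from \eqref{eq:K} and \eqref{eq:ip2} that
\begin{equation}\label{eq:move}
|\tilde h-h|_J+|g^\circ|_J\le T(2\sqrt A+Bc_0)\qquad\text{for }h\in\cC_A.
\end{equation}

Fix $A\ge B$, $T\in\N$ and $\delta',\ve'\in(0,1)$. We claim that there is $\rho>0$ such that, for large $N$, a query of rate $\delta'$ determines each of the following families of numbers, with probability at least $1-\ve'$ and with maximal error at most $\ve'$.
\begin{enumerate}
\item[(E1)] The values $F((1-\gamma)g(h,T)+\gamma p)$, $p\in\cK$. Here $h\in\cC_A$, $\gamma\in[0,1]$ and $\cK\subset\cC_A$ are known, and $\ln(2|\cK|)\le\rho N$.
\item[(E2)] The values $\lb\hn{g_1-g_j}^2$ and $N^{-1}\sum_i\varphi_i(g_0(x_i),g_1(x_i),g_2(x_i))$. Here $g_0,g_1,g_2$ are the outputs of at most $T$ steps for three objectives, from known starting points in $\cC_A$. The functions $\varphi_i:\R^3\to[-B,B]$ are $B$-Lipschitz and are revealed with $i$.
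\end{enumerate}

The number $h^t(x_i)$ is the value of a known function at $x_i$, minus a sum of coordinates $(G_\Omega u^s)_i$ with $s<t$. So the $u^t$ are states of a network whose size and bound are constants. The same is true of bounded Lipschitz functions of the $u^t$ and of boundedly many vectors $G_\Omega u^t$. A query reveals the parts of these networks that Theorem \ref{thm:net} requires. This proves the claim for the last quantity in (E2).

In the averages in \eqref{eq:ip1} and \eqref{eq:ip2}, the first factor is a state. The second is bounded in $\|\cdot\|_{4/3}$, by \eqref{eq:K} and \eqref{eq:P4} respectively, as long as $\lb\hn p^2\le A$. Clipping the second factor at $R$ thus changes the average by at most $cR^{-1/3}$. After clipping, \eqref{eq:ip1} is the average of a state, and \eqref{eq:ip2} has the form $\av(vu)$ with a bounded vector $v$ whose coordinates in $S$ are known. So Theorem \ref{thm:net} estimates these inner products, and it does so uniformly over any known family of at most $e^{\rho N}/2$ such functions $p$ if $\rho$ is small. This completes (E2).

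For (E1) put $\tilde p=(1-\gamma)\tilde h+\gamma p$ and $g'=(1-\gamma)g^\circ$. The function $\tilde p$ is known and $\lb\hn{\tilde p}^2\le A$. By \eqref{eq:move} and \eqref{eq:P4}, both $\|\tilde p\|_1$ and $\|g'\|_{4/3}$ are bounded. Write
\[
F(\tilde p+g')=\lb\hn{\tilde p+g'}^2+\av(\ell(\tilde p))+\av\bigl(\ell(\tilde p+g')-\ell(\tilde p)\bigr).
\]
The first term has just been treated. We estimate the second by $\av(b^1\ell(\tilde p))/\delta_1$, where $b^1$ is the first mask of the query and $\delta_1=\delta'/2$. To bound the error, split $\ell_i$ into $\ell_i\circ\clip_R$ and a remainder. By Lemma \ref{lem:tail}, after rescaling, the expected maximal error from the remainder is small if $R$ is large. By \eqref{eq:max}, the bounded part then contributes at most $cR\sqrt\rho$.

For the third term, let $a$ be a large integer and let $\Lambda_l(s)=(1-|as-l|)_+$. Linear interpolation gives, for all $s,t\in\R$,
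\[
\Bigl|\ell_i(t+s)-\ell_i(t)-\sum_{|l|\le a^2}\bigl(\ell_i(t+l/a)-\ell_i(t)\bigr)\Lambda_l(s)\Bigr|\le\frac Ba+2B|s|\,1\{|s|>a\}.
\]
With $t=\tilde p(x_i)$ and $s=g'(x_i)$, the average of the right side is at most $ca^{-1/3}$. Each $\Lambda_l(g')$ is a state that does not depend on $p$. Its coefficient is a bounded vector, indexed by $p\in\cK$, whose coordinates in $S$ are known. Theorem \ref{thm:net} and Markov's inequality complete the proof of (E1).

\medskip
\emph{Step 3.} We show that, for large $N$, queries of total rate at most $\delta_0$ produce a known $h\in\cC_A$ and a known $T$, where $A$ and $T$ are bounded by constants, such that with probability at least $1-\ve$
\begin{equation}\label{eq:goal}
F(g(h,T))\le\inf_{\cC_B}F+19B\ve.
\end{equation}
We combine Frank--Wolfe steps \cite{FW} with a pigeonhole choice among widely separated scales, a device known from strong regularity lemmas \cite{AFKS}.

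We first fix the constants. Put $A_1=B+c_0B$, $A=A_1+c_0B$ and $\bar\jmath=\lceil A_1/\ve\rceil$. Choose $R_1\ge A$ with $2Ac_0(A/R_1)^{3/8}\le\ve$. There will be $\bar\jmath$ runs. The $\nu$-th query overall has rate $2^{-\nu}\delta_0$ and failure probability at most $2^{-\nu}\ve$. Given $R_j$, the constants of run $j$ are as follows. Put $\gamma=\ve/(8A\beta R_j+8B)$, and choose $\bar s\ge1$ with $(1-\gamma)^{\bar s}B^2\le\ve$. Put $T_0=1$. For $s=0,\dots,\bar s-1$:
\begin{itemize}
\item let $\rho_s$ be the constant of (E1) for $T_s$ steps, accuracy $\gamma\ve$, and the rate and failure probability of the current query;
\item choose $w_s$ by Lemma \ref{lem:cover} so that $\{\hn f\le B\sqrt N\}$ is covered, to within $w_s/2$ at all points $x_i$, by at most $e^{\rho_sN/2}$ functions;
\item choose $T_{s+1}$ so that the last two terms of \eqref{eq:descent} sum to at most $\gamma\ve$ whenever $h\in\cC_A$ and
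\begin{equation}\label{eq:radius}
|f-h|_J\le T_s(2\sqrt A+Bc_0)+2B+w_s.
\end{equation}
\end{itemize}
Then choose $R_{j+1}>R_j$ with $R_{j+1}\ge2A_1\max_sw_s/\ve$. None of these constants depends on $N$ or on the data.

Let $H_0$ be a dense sequence in $H$ that contains $0$, and define the known sets
\[
\cD_j=\bigl\{f\in H_0:\ \lb\hn f^2\le B,\ \ \av_0(|f|)\le A_1,\ \ \av_0\bigl(|f|\,1\{R_j<|f|\le R_{j+1}\}\bigr)\le\ve\bigr\}.
\]
By \eqref{eq:P2}, $\cD_j\subset\cC_A$. By \eqref{eq:P2} and the pigeonhole principle, every $f\in\cC_B\cap H_0$ lies in some $\cD_j$ with $j\le\bar\jmath$.

In run $j$, let $\cK_s$ be a maximal subset of $\cD_j$, chosen greedily along $H_0$, in which any two functions differ by more than $w_s$ at some pilot point. This set is known, and $\ln(2|\cK_s|)\le\rho_sN$ for large $N$. Start from $h_0=0$. Given $h_s$, put $g_s=g(h_s,T_s)$ and $a=(1-\gamma)g_s$. Use (E1) to find $\hat p\in\cK_s$ with
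\begin{equation}\label{eq:select}
F(a+\gamma\hat p)\le\min_{p\in\cK_s}F(a+\gamma p)+2\gamma\ve,
\end{equation}
and put $h_{s+1}=(1-\gamma)h_s+\gamma\hat p$. Every $h_s$ is known and lies in the convex set $\cC_A$.

Suppose that all queries succeed. Let $f\in\cC_B\cap\cD_j$ and write $R=R_j$. Choose $p\in\cK_s$ such that $z=f-p$ satisfies $|z|\le w_s$ on the pilot. Split the pilot according to whether $\max(|f|,|p|)$ lies in $[0,R]$, in $(R,R_{j+1}]$, or above $R_{j+1}$. This gives
\[
\av_0(|z|-2R)_+\le0+4\ve+2A_1w_s/R_{j+1}\le5\ve.
\]
Applying \eqref{eq:P3} to $z/(2A)$ at the level $R/A$, we get
\begin{equation}\label{eq:ui}
\av(|z|-4R)_+\le6\ve.
\end{equation}
The level $4R$ does not depend on the much larger scale $w_s$. This is why one step size $\gamma$ serves for the whole run.

We do not know $p$, but $z$ is almost as useful a direction at $\hat p$ as at $p$. To see this, put $f^*=a+\gamma\hat p+\gamma z$ and
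\[
\Theta=\bigl[F(f^*)-F(a+\gamma\hat p)\bigr]-\bigl[F(a+\gamma f)-F(a+\gamma p)\bigr].
\]
The penalty contributes $2\lb\gamma^2\langle\hat p-p,z\rangle_H\le8B\gamma^2$ to $\Theta$. At each point, the loss contributes at most
\[
\gamma|z|\min(2B,\beta\gamma|\hat p-p|)\le2B\gamma(|z|-4R)_++4R\beta\gamma^2|\hat p-p|.
\]
By \eqref{eq:ui} and the choice of $\gamma$, we have $\Theta\le12B\gamma\ve+\gamma^2(8A\beta R+8B)\le13B\gamma\ve$. Together with \eqref{eq:select} and the convexity of $F$, this gives
\[
F(f^*)\le F(a+\gamma f)+15B\gamma\ve\le(1-\gamma)F(g_s)+\gamma F(f)+15B\gamma\ve.
\]
Moreover, $f^*-h_{s+1}=(1-\gamma)(g_s-h_s)+\gamma z$ and $|z|_J\le2B+w_s$. By \eqref{eq:move}, the pair $(f^*,h_{s+1})$ satisfies \eqref{eq:radius}. Hence $F(g_{s+1})\le F(f^*)+\gamma\ve$, and so
\[
F(g_{s+1})-F(f)\le(1-\gamma)\bigl(F(g_s)-F(f)\bigr)+16B\gamma\ve.
\]
Since $g_0=0$ and $F(0)-F(f)\le B^2$, we conclude that $F(g_{\bar s})\le F(f)+17B\ve$.

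At the end of each run we estimate $F(g_{\bar s})$ to within $\ve$, using (E1) with $\gamma=0$. We keep the run with the smallest estimate. The set $\cC_B$ is convex with nonempty interior, so $\cC_B\cap H_0$ is dense in it. This proves \eqref{eq:goal}.

\medskip
\emph{Step 4.} Let $W$ be the random probability measure to be estimated, that is, the point mass at $\Delta_j$ in case (a) and $\mu$ in case (b). Let $\varphi$ be $1$-Lipschitz with $|\varphi|\le1$, put $V=\int\varphi\,dW$, and fix $\tau\in(0,1)$. We construct an estimator $\hat V$ such that
\begin{equation}\label{eq:V}
\Ex|\hat V-\Ex V|+\Ex|V-\Ex V|\le c\tau
\end{equation}
in every admissible setting with $n\ge n_0(\tau,L,M)$. In this step $c$ is an absolute constant.

Let $\ve_1$ be the number given by Lemma \ref{lem:near}(ii), and put $K=\lceil4M/\ve_1^2\rceil$. By Lemma \ref{lem:near}(i), $f_0$ is an $\ve_1/2$-minimizer of $F_D$ with probability at least $1-\ve_1/2$ whenever $D$ has size at least $Kn$. If $m>Kn$, Lemma \ref{lem:near}(ii) therefore shows that replacing $f_1$ and $f_2$ by $f_0$ changes $V$ by at most $c\tau$ in mean. In that case we make this replacement and let $D^1,D^2$ have size $Kn$.

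Let $Z=((x_i,y_i))_{i\le N}$ be the concatenation of four independent samples: $D^0$ of size $Kn$, the samples $D^1$ and $D^2$, and a test sample $D'$ of size $n$. Then $n\le N\le4Kn$. For $j=0,1,2$, the objective $F_{D^j}$ equals $\av(\ell(f))+\lb\hn f^2$ up to an additive constant, where
\[
\ell_i(t)=\frac N{|D^j|}\,1\{i\in D^j\}\bigl(L(y_i,t)-L(y_i,0)\bigr).
\]
Put $B=\max(4K,12M/\ve_1)$ and $\ve=\ve_1/(42B)$. Replace $\ell_i$ by its moving average over $[t-\ve/B,t+\ve/B]$, shifted to vanish at $0$. This changes differences of objective values by at most $2\ve$. The assumptions of Steps 1--3 now hold with $\beta=B^2/\ve$.

We have $\Ex\lb\hn{f_j}^2\le\Ex L(Y,0)\le M$. By \eqref{eq:moment} and Lemma \ref{lem:near}(i), also $\Ex\|f_j\|_1\le2M$ and $\Ex\int|f_j|\,d\P_{D^j}\le2M$. So $f_j\in\cC_B$ with probability at least $1-\ve_1/4$.

Put $\delta=\tau^2/(4K)$ and $\delta_0=\delta/5$. Conditionally on $Z$, draw one pilot and carry out Step 3 for each of the three objectives. Call the outputs $g_0,g_1,g_2$. By \eqref{eq:goal}, for each $j$ both $f_j$ and $g_j$ are $\ve_1$-minimizers of $F_{D^j}$ with probability at least $1-\ve_1$. Define
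\[
V'=\varphi\bigl(\sqrt\lb\,\hn{g_1-g_j}\bigr)\ \text{ in case (a)},\qquad
V'=\int\varphi(y,g_0(x),g_1(x),g_2(x))\,d\P_{D'}\ \text{ in case (b)}.
\]
By Lemma \ref{lem:near}(ii), replacing the $g_j$ by the $f_j$ changes $V'$ by at most $c\tau$ in mean. The $f_j$ are independent of $D'$, so replacing $\P_{D'}$ by $\P$ then costs at most $n^{-1/2}$. A last query of rate $\delta_0$ estimates $V'$ by (E2). We obtain $\hat V\in[-1,1]$ with $\Ex|\hat V-V|\le c\tau$ for large $n$.

Let $S$ be the set of all revealed indices. The masks are independent of $Z$, each index lies in $S$ with probability at most $\delta$, and $\hat V$ is a function of the masks and of $Z_S=(Z_i)_{i\in S}$. Let $V_S$ be the conditional expectation of $V$ given the masks and $Z_S$. Then $\Ex|\hat V-V_S|\le c\tau$ by Jensen's inequality. In the Hoeffding decomposition $V-\Ex V=\sum_{U\ne\emptyset}V^U$, the conditional expectation keeps exactly the terms with $U\subset S$. Hence
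\[
\Ex(V_S-\Ex V)^2=\sum_{U\ne\emptyset}\Pr(U\subset S)\,\Ex(V^U)^2\le\delta\le\tau^2,
\]
which proves \eqref{eq:V}.

It remains to compute $\hat V$ from the actual data. Draw the masks first. If $|S|\le n$, place the first $|S|$ observations at the positions in $S$ and run the procedure. Otherwise return $0$. Since $\Pr(|S|>n)\le4K\delta=\tau^2$, inequality \eqref{eq:V} persists. It involves only the marginal laws of $\hat V$ and $V$, so the coupling of the data with $(D^1,D^2)$ is irrelevant.

By \eqref{eq:moment} and Lemma \ref{lem:near}(i), $\Ex W$ lies in the weakly compact set $\mathcal M$ of laws with first absolute moment at most $2M$. Let $\zeta>0$. By compactness there are $\zeta'>0$ and finitely many functions $\varphi$ as above with the following property: if a member of $\mathcal M$ and an arbitrary law have integrals within $\zeta'$ for these functions, then their Prohorov distance is at most $\zeta$. Apply \eqref{eq:V} to these functions with $\tau$ small enough. From a sufficiently fine finite net of $\mathcal M$, choose the law $\hat W$ whose integrals are nearest to the estimates in the maximum norm. Then
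\[
\dpro(\hat W,\Ex W)\le\zeta\qquad\text{and}\qquad\dpro(W,\Ex W)\le\zeta
\]
with probability at least $1-\zeta$, for all $n\ge n_0(\zeta,L,M)$. Let $\zeta$ tend to zero slowly enough with $n$. Taking $\hat\mu=\hat W$ in case (b), and a median of $\hat W$ for $\hat\Delta_j$ in case (a), completes the proof. \hfill$\blacksquare$

\subsection{Proofs of Propositions \ref{prop:suff} and \ref{prop:lower}}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Let $f$ be $f_0$ or $f_1$. Comparison with the zero function and Lemma \ref{lem:near}(i) give $\Ex F_\P(f)\le2M$. In case (i), convexity gives $L(y,t)\ge a|t|-a|y|-c$ for some $a>0$. In case (ii), $\Ex(L(Y,t)\mid X)\ge|t|/M$. In case (iii), $\Ex f(X)^2\le2M^2$. Each of these bounds implies the claim.

In case (iv) put $g(x)=\exp(-|x|^2/d)\in[e^{-M},1]$. Then $k(x,x')=g(x)g(x')+k'(x,x')$ with the kernel
\[
k'(x,x')=g(x)g(x')\bigl(e^{2x^\top x'/d}-1\bigr)=g(x)g(x')\frac{2x^\top x'}d+O\Bigl(\frac{(x^\top x')^2}{d^2}\Bigr).
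\]
Both terms on the right define integral operators of norm at most $c/d$ on $L_2(\P_X)$. For the first this follows from $\Ex XX^\top\preceq MI$. For the second it follows from Schur's test, since $\Ex(x^\top X)^2\le M^2d$. Hence $f=\theta g+z$ with $\theta\in\R$ and $\int|z|\,d\P\le c\hn f/\sqrt d$. The last quantity has bounded expectation because $\lb d\ge M^{-2}$. Finally, $F_\P(f)\ge|\theta|e^{-M}/M-\int|z|\,d\P$, which bounds $\Ex|\theta|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use a standard moment matching argument, compare \cite{TKV}. Let $d\ge n$, let $X$ be uniform on $\{1,\dots,d\}$, and put $k(x,x')=1\{x=x'\}$, $\lb=1/(2d)$ and $\theta_x=\Ex(Y\mid X=x)$. Both losses are at least $1-yt$, with equality for $|t|\le1$. Therefore $f_0(x)=\theta_x$. Also $|f_1|\le1$, so \eqref{eq:moment} and \eqref{eq:spec} hold.

Let $r\ge1$, and let $U$ be binomial with parameters $r+1$ and $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $2U/(r+1)-1$ given that $U$ is even and odd, respectively. Their first $r$ moments agree, because $\sum_i(-1)^i\binom{r+1}ii^l=0$ for $l\le r$. Their supports are at distance $2/(r+1)$. Draw the $\theta_x$ independently, either all from $\pi_0$ or all from $\pi_1$. Laws $\bar\mu$ that arise from different priors have Prohorov distance at least $2/(r+1)$.

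Given the inputs, the responses have the same distribution under both priors unless some input occurs more than $r$ times. That event has probability at most $\kappa=n^{r+1}/((r+1)!\,d^r)$. So for every estimator there is a $\P$ under which its error is at least $1/(r+1)$ with probability at least $(1-\kappa)/2$. For (i) take $d=\lceil n^{1+a}\rceil$ and a fixed $r>1/a$. For (ii) take $d=n$ and $r+1=\lceil\ln n\rceil$. In both cases $\kappa\to0$.

For (iii) let $\cX$ be a single point, $k=1$, $\lb=1/n$ and $\Ex Y=\pm2/n$. Then $f_0=\pm1$, whereas the total variation distance between the two laws of the sample tends to zero.
\end{proof}

\end{document}
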